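\documentclass[final,3p,times]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cJ}{\mathcal{J}}

\journal{ArXiv}

\begin{document}

\begin{frontmatter}

\title{On the least singular gain for prescribed-time stabilization by linear feedback: integrator chains and the heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A linear memoryless state feedback that brings every state to the origin at a prescribed time $T$ needs a gain that blows up at $T$. In the standard designs the gain grows at least like $(T-t)^{-n}$ for a chain of $n$ integrators, and the known bounds for the heat equation are exponential. This paper determines how much of this singularity is necessary when the plant is known exactly. For every controllable finite-dimensional linear system, a gain $O((T-t)^{-p})$ is possible if and only if $p\geq1$. For a chain of $n\geq2$ integrators with bounded matched disturbances, it is possible if and only if $p>n-1$.

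For the heat equation, we replace the exponential singularity by a power. With control in a nonempty, non-dense open subset of a smooth bounded domain of any dimension, the least exponent is $p=2$. With Dirichlet control at one end of an interval, $p=3/4$ suffices, so the gain is integrable. This exponent is the least one among controllers that amplify a state given at time $t$ by at most $e^{C/(T-t)}$, as ours does. Without that restriction we prove $p\geq1/2$. The controllers are explicit. They store a sample of the state in the plant itself and amplify it through a short period of instability.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Time-varying gains are the simplest way of imposing a deadline on a control system. A linear feedback $u=K(t)x$ can drive every initial state to the origin at a time $T$ chosen by the designer, a property known as prescribed-time convergence~\cite{Song2017,Zhou2020,Chitour2020,Gomez2020}. Its main drawback is that $K(t)$ is unbounded as $t\to T$. G\'omez-Guti\'errez~\cite{Gomez2020} avoids the singularity by applying a time-scale transformation to a nonlinear fixed-time controller, and proposes the study of wider classes of gains. For linear controllers, the singularity remains, which raises the question of how strong it has to be.

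The known upper and lower bounds are far apart. For a chain of $n$ integrators, time scaling multiplies the first state by $(T-t)^{-n}$~\cite{Gomez2020}, and the gains of~\cite{Song2017,Zhou2020,Chitour2020} are at least as singular. For the one-dimensional heat equation, convergence in a given time was obtained through backstepping by Coron and Nguyen~\cite{CoronNguyen2017}, see also~\cite{Espitia2019,Steeves2019}. Xiang~\cite{Xiang2024} treated interior control in any dimension. The constructions in~\cite{CoronNguyen2017,Xiang2024} pay a gain $e^{C\sqrt\lambda}$ for a decay rate $\lambda$, which with the best schedule gives $\norm{K(t)}\leq e^{C/(T-t)}$. We know of no earlier design for these problems with a polynomially growing gain.

In the other direction, Shakouri~\cite{Shakouri2022} showed that a singularity is necessary in finite dimension. Abdel Aal et al.~\cite{AbdelAal2026} showed that the norm of the closed-loop matrix must be non-integrable, which excludes the growth $(T-t)^{-p}$ with $p<1$. They attain this bound when the whole vector field can be assigned, and leave open what is attainable for a given plant, even the double integrator.

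In this paper, we close these gaps at the level of the exponent. Say that a linear controller has \emph{order} $p$ if $\norm{K(t)}=O((T-t)^{-p})$. We prove the following.
\begin{enumerate}
\item A controllable finite-dimensional linear system has a prescribed-time controller of order $p$ if and only if $p\geq1$. For a chain of $n\geq2$ integrators, only the gain of the last state has to be singular, and the least coefficient of its simple pole lies between $n(n-1)/2$ and $18n^2$ (Theorem~\ref{Th:Linear}).
\item If the chain must also reject all bounded matched disturbances, the condition becomes $p>n-1$. The classical order $n$ becomes necessary when the control signal must, in addition, stay bounded (Theorem~\ref{Th:Perturbed}).
\item The heat equation on a smooth bounded domain of any dimension, controlled in a nonempty, non-dense open subset, has a prescribed-time controller of order $p$ if and only if $p\geq2$ (Theorem~\ref{Th:Interior}).
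\item The heat equation on an interval, with Dirichlet control at one end, has a prescribed-time controller of order $3/4$. This order is the least one among controllers with a transient bound $e^{C/(T-t)}$, and no controller has order below $1/2$ (Theorem~\ref{Th:Boundary}).
\end{enumerate}

The designs rest on one observation. Fast steering requires an input that is larger than the state to be corrected by a large factor $G$. The controllers cited above place this factor in the gain. However, an unstable mode produces the same factor in time $h$ with a gain of only $h^{-1}\ln G$. We therefore copy the quantity to be corrected into directly actuated states, let the copy grow, and use it to steer the rest of the plant. No controller memory or delay is used, in contrast to delay-based designs such as~\cite{ZhangFridman2026}.

Several ingredients have precedents. The pulses that we generate act as generalized sampled-data holds~\cite{Kabamba1987}. Switching among feedbacks that are individually not stabilizing is familiar from Brockett's stabilization problem~\cite{Leonov2001}. The dyadic schedule of frequencies is due to Lebeau and Robbiano~\cite{LebeauRobbiano1995} and is used with feedback in~\cite{Xiang2024}. Our lower bounds for the heat equation use Gaussian estimates as Miller~\cite{Miller2004} does for open-loop costs. The bound $3/4$ also uses a volume estimate of the kind found in the theory of attractors~\cite{Temam1997}.

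\textbf{Notation:}
$T>0$ is the deadline and $s=T-t$ is the time to go. On $\mathbb{R}^n$, $|\cdot|$ is the maximum norm and $e_1,\ldots,e_n$ is the standard basis. Hilbert space norms and operator norms are written $\norm{\cdot}$. The letter $C$ denotes positive constants that may change from line to line.

Section~\ref{Sec:Prelim} contains the definitions and the facts about the heat equation that we use. Section~\ref{Sec:Main} introduces an auxiliary system and proves the four theorems. Section~\ref{Sec:Example} writes out the controller for the double integrator, and Section~\ref{Sec:Conclusion} concludes.

\section{Preliminaries}
\label{Sec:Prelim}

A \emph{controller} is a linear state feedback whose gain $K(t)$, $t\in[0,T)$, is a bounded operator that is piecewise continuous on each compact subinterval of $[0,T)$.

\begin{definition}
A controller is a \emph{prescribed-time controller} if, for every initial time $t_1\in[0,T)$ and every initial state, the closed-loop solution tends to zero as $t\to T$. It has \emph{order} $p$ if $\sup_{t<T}(T-t)^p\norm{K(t)}<+\infty$.
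\end{definition}

A controller of order $p$ also has every larger order. For the heat equation, whose state we denote by $w$, we also keep track of the transient.

\begin{definition}
A controller for the heat equation is \emph{tame} if there is $C_*>0$ such that every solution starting at any time $t_1$ satisfies $\norm{w(t)}\leq e^{C_*/(T-t_1)}\norm{w(t_1)}$ for $t_1\leq t<T$.
\end{definition}

This is the transient obtained by using stationary feedbacks with estimates $Ce^{C\sqrt\lambda}e^{-\lambda t}$ on a dyadic schedule, as in~\cite{Xiang2024}. See also Remark~\ref{Rem:Tame}.

\subsection{The heat equation}

Let $\Omega\subset\mathbb{R}^d$ be a bounded connected open set with smooth boundary, and let $\omega\subset\Omega$ be open and nonempty. The heat equation with interior control is
\begin{equation}\label{Eq:Interior}
\dot w=\Delta w+1_\omega u,\qquad w(t),u(t)\in L^2(\Omega),
\end{equation}
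where $\Delta$ is the Dirichlet Laplacian. Let $P_\lambda$ be the spectral projection of $-\Delta$ on $[0,\lambda]$. We use three classical facts. The first is Weyl's bound $\operatorname{rank}P_\lambda\leq C\lambda^{d/2}$. The second is the spectral inequality~\cite{LebeauRobbiano1995,LebeauZuazua1998} (see also~\cite[Proposition~2.5]{Xiang2024}): there is $C_0>0$ such that
\begin{equation}\label{Eq:Spectral}
\norm{z}^2\leq e^{C_0\sqrt\lambda}\norm{1_\omega z}^2\qquad\text{for all }\lambda\geq1,\ z\in\Ran P_\lambda .
\end{equation}
The third is the Davies--Gaffney estimate~\cite{Davies1992}: if the support of $\psi$ is at distance at least $\rho$ from $\omega$, then
\begin{equation}\label{Eq:Gaffney}
\norm{1_\omega e^{s\Delta}\psi}\leq e^{-\rho^2/(4s)}\norm{\psi},\qquad s>0.
\end{equation}

The heat equation with boundary control is
\begin{equation}\label{Eq:Boundary}
w_t=w_{xx}\ \text{ on }(0,1),\qquad w(t,0)=0,\qquad w(t,1)=u(t),
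\end{equation}
with state space $L^2(0,1)$. Here a controller has the form $u(t)=\int_0^1K(t,x)w(t,x)\,dx$, and $\norm{K(t)}$ is the $L^2$ norm of the kernel. Solutions are defined through the coefficients $w_j=\sqrt2\int_0^1w\sin(j\pi x)\,dx$, which obey
\begin{equation}\label{Eq:Modes}
\dot w_j=-\lambda_jw_j+b_ju,\qquad\lambda_j=\pi^2j^2,\qquad b_j=(-1)^{j+1}\sqrt2\,\pi j .
\end{equation}
For every integer $m\geq0$ and every $t>0$,
\begin{equation}\label{Eq:Smoothing}
\Big(\sum_{j>m}b_j^2e^{-2\lambda_jt}\Big)^{1/2}\leq Ct^{-3/4}e^{-m^2t}.
\end{equation}
Since $t^{-3/4}$ is integrable, the contraction principle gives a unique closed-loop solution in $C([t_1,T);L^2(0,1))$ for every controller and every initial state.

\subsection{Dyadic stages}

Given $h_0\leq\min(1,T/2)$, let $h_k=2^{-k}h_0$. The \emph{stage} $\cS_k=[T-2h_k,T-h_k]$ has length $h_k$.

\begin{lemma}\label{Lem:Stages}
Consider a controller for~\eqref{Eq:Interior} or~\eqref{Eq:Boundary} that vanishes before $\cS_0$. Assume that there are $a,a'>0$ such that, for every $k$:
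\begin{enumerate}
\item[(i)] a solution of norm one at the beginning of $\cS_k$ has norm at most $e^{a/h_k}$ on $\cS_k$, and at most $e^{-(a+1)/h_k}$ at its end;
\item[(ii)] a solution starting with norm one at any time in $\cS_k$ has norm at most $e^{a'/h_k}$ on the rest of $\cS_k$.
\end{enumerate}
Then it is a tame prescribed-time controller, and
\begin{equation}\label{Eq:Decay}
\norm{w(t)}\leq\exp\Big(\frac{C}{T-t_1}-\frac1{T-t}\Big)\norm{w(t_1)},\qquad0\leq t_1\leq t<T.
\end{equation}
\end{lemma}
\begin{proof}
Let $t_1\in\cS_j$ and $t\in\cS_k$ with $k>j$. Since $\sum_{l=j+1}^{k-1}1/h_l=1/h_k-2/h_j$, the logarithm of the amplification from $t_1$ to $t$ is at most $(a'+2a+2)/h_j-1/h_k$. By (ii), this also holds for $k=j$. Now use $1/h_j\leq2/(T-t_1)$ and $1/h_k\geq1/(T-t)$. Before $\cS_0$ the norm does not increase, so earlier times are covered by enlarging $C$.
\end{proof}

\section{Main Results}
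\label{Sec:Main}

The single-input designs are based on the auxiliary system
\begin{equation}\label{Eq:Aux}
\dot\zeta=f(t)v,\qquad\dot v=\hat u+\delta(t),\qquad t\in I=[t_a,t_b],
\end{equation}
where $\zeta\in\mathbb{R}^m$, $v\in\mathbb{R}$, $f$ is continuous, $\hat u$ is the input and $\delta$ is an integrable disturbance.

Let $G>1$ and let $\kappa$ be a positive continuous function on $I$. Suppose that $I$ is divided into consecutive intervals $I_0,\ldots,I_{3m}$ with $\int_{I_i}\kappa\,dt=\ln G$ for every $i$. For $j=1,\ldots,m$, call $\cL_j=I_{3j-2}$ a \emph{loading interval} and $\cP_j=I_{3j-1}\cup I_{3j}$ a \emph{pulse interval}. Let $\tau_j$ be the common endpoint of $I_{3j-1}$ and $I_{3j}$, and define
\[
g_j(t)=\exp\Big(-\Big|\int_{\tau_j}^t\kappa\Big|\Big),\qquad
\Gamma=\Big[\int_{\cP_1}fg_1\,dt\ \ \cdots\ \ \int_{\cP_m}fg_m\,dt\Big].
\]
Thus $1/G\leq g_j\leq1$ on $\cP_j$, with $g_j=1/G$ at both ends. If $\Gamma$ is invertible, put $y=\Gamma^{-1}\zeta$ and
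\begin{equation}\label{Eq:Round}
\hat u=\begin{cases}
-\kappa(t)\,(v+y_j/G)&\text{on }I_{3j-2},\quad j=1,\ldots,m,\\
+\kappa(t)\,v&\text{on }I_{3j-1},\quad j=1,\ldots,m,\\
-\kappa(t)\,v&\text{on }I_{3j},\quad j=0,\ldots,m.
\end{cases}
\end{equation}
We call this a \emph{round}. On $\cL_j$, the state $v$ approaches $-y_j/G$. On $\cP_j$, it then follows the pulse $-y_jg_j$, which cancels $y_j$ and has no net effect on the other coordinates of $y$.

\begin{lemma}\label{Lem:Round}
Assume that $\Gamma$ is invertible and that $G\geq8\Theta$, where $\Theta=\int_I|\Gamma^{-1}f|\,dt$. Let $X=|y(t_a)|+\Theta|v(t_a)|$ and $D=\int_I|\delta|\,dt$. Then the solutions of~\eqref{Eq:Aux}--\eqref{Eq:Round} satisfy
\begin{equation}\label{Eq:RoundBounds}
\max_I|v|\leq2X+10\,\Theta GD,\qquad|y(t_b)|+|v(t_b)|\leq10\,\Theta\,(X/G+GD).
\end{equation}
Moreover, if $\delta\equiv0$, a solution starting at any $t_1\in I$ satisfies
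\begin{equation}\label{Eq:Restart}
\max_{[t_1,t_b]}|v|\leq2G^2\big(|y(t_1)|+|v(t_1)|\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $\beta=\Gamma^{-1}f$, so that $\dot y=\beta v$ and $\int_{\cP_j}\beta g_j=e_j$. In particular, $\Theta\geq m\geq1$ and $G\geq8$. On $I_0$ we have $|v|\leq X+D$, and at the end of $I_0$,
\begin{equation}\label{Eq:AfterDamping}
|v|\leq X/G+\textstyle\int_{I_0}|\delta|,\qquad|y|\leq X+\Theta D.
\end{equation}
Let $Y$ be the larger of $X$ and the maximum of $|y|$ over the loading intervals, and let $V=Y/G+D$.

On $\cL_j$, $|v|$ exceeds the larger of its initial value and $Y/G$ by at most $\int_{\cL_j}|\delta|$. If $r_j$ is the left endpoint of $\cP_j$, then on $\cP_j$
\begin{equation}\label{Eq:Pulse}
v(t)=Gg_j(t)v(r_j)+\int_{r_j}^t\frac{g_j(t)}{g_j(r)}\delta(r)\,dr.
\end{equation}
The integral has modulus at most $GD$ throughout $\cP_j$, and at most $\int_{\cP_j}|\delta|$ at the right endpoint, where $Gg_j=1$. By induction, $|v|\leq V$ on all loading intervals and at $t_b$. Consequently $|v|\leq Y+2GD$ on $I$.

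On $\cL_j$, the variable $\sigma=v+y_j/G$ satisfies $\dot\sigma=-\kappa\sigma+\beta_jv/G+\delta$, and initially $|\sigma|\leq2V$. Hence
\[
G|\sigma(r_j)|\leq2V+V\int_{\cL_j}|\beta|+G\int_{\cL_j}|\delta|.
\]
During $\cL_j$, the vector $y$ moves by at most $V\int_{\cL_j}|\beta|$. Since $Gv(r_j)=-y_j(r_j)+G\sigma(r_j)$, formula~\eqref{Eq:Pulse} shows that the net effect of $\cP_j$ on $y$ is to set its $j$-th coordinate to zero, up to an error of norm at most $G|\sigma(r_j)|+GD\int_{\cP_j}|\beta|$. The sum of all these movements and errors is at most
\[
2mV+2\Theta V+GD+\Theta GD\leq E:=4\Theta Y/G+3\Theta GD.
\]
Setting a coordinate to zero does not increase the maximum norm, and each coordinate is set to zero once. Therefore $|y(t_b)|\leq E$ and
\[
Y\leq X+\Theta D+E\leq X+Y/2+4\Theta GD.
\]
Thus $Y\leq2X+8\Theta GD$, which gives the first bound in~\eqref{Eq:RoundBounds}. The second follows from
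\[
E+V\leq5\Theta Y/G+4\Theta GD\leq10\Theta X/G+40\Theta^2D+4\Theta GD
\]
and $40\Theta\leq5G$.

For~\eqref{Eq:Restart}, let $|y(t_1)|+|v(t_1)|=1$. Let $t'$ be the first left endpoint of a loading interval after $t_1$, or $t_b$ if there is none. If $t_1\in\cL_j$, the maxima $V'$ of $|v|$ and $Y'$ of $|y|$ on the rest of $\cL_j$ satisfy $V'\leq\max(1,Y'/G)$ and $Y'\leq1+\Theta V'$, so $V'\leq1$. In all cases, then, $|v|\leq G$ on $[t_1,t']$ and $|y(t')|\leq1+\Theta G\leq G^2$. This is~\eqref{Eq:AfterDamping} at time $t'$, with $X=G^2$ and $D=0$. The argument above, applied to the remaining intervals, gives $|v|\leq Y\leq2G^2$.
\end{proof}

\subsection{Controllable linear systems}

Consider the chain of $n\geq2$ integrators
\begin{equation}\label{Eq:Chain}
\dot x_i=x_{i+1}\quad(i<n),\qquad\dot x_n=u+\delta(t),\qquad u=\sum_{i=1}^nK_i(t)x_i.
\end{equation}
Let $m=n-1$, $v=x_n$, $\hat u=u$, and $\zeta_i=\sum_{l=i}^ms^{l-i}x_l/(l-i)!$ for $i\leq m$. This change of coordinates and its inverse are bounded on $[0,T]$. It takes~\eqref{Eq:Chain} to the form~\eqref{Eq:Aux} with
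\[
f=F(s),\qquad F_i(s)=s^{m-i}/(m-i)!.
\]

\begin{theorem}\label{Th:Linear}
The following statements hold.
\begin{enumerate}
\item The chain~\eqref{Eq:Chain} with $\delta\equiv0$ has a prescribed-time controller such that $|K_n(t)|=18n^2/(T-t)$ near $T$ and $K_i(t)\to0$ for $i<n$. Along every solution, $u(t)\to0$.
\item Every prescribed-time controller for this chain satisfies $\limsup_{t\to T}(T-t)|K_n(t)|\geq n(n-1)/2$.
\item A controllable system $\dot x=Ax+Bu$ of finite dimension has a prescribed-time controller of order $p$ if and only if $p\geq1$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Let $c=18n^2$ and $\kappa=c/s$. For small $h$, use one round while $s$ decreases from $h$ to $h^2$. With $\varrho=h^{1/(3m+1)}\leq1/2$, its data are
\[
I_i=\{h\varrho^{i+1}\leq s\leq h\varrho^i\},\qquad G=\varrho^{-c}\geq h^{-6n},\qquad g_j=\min(s/s_j,s_j/s)^c,\quad s_j=h\varrho^{3j}.
\]
Hence $\Gamma_{ij}=\mu_is_j^{m-i+1}$, where
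\[
\mu_i=\frac1{(m-i)!}\int_\varrho^{1/\varrho}r^{m-i}\min(r,1/r)^c\,dr
\]
is bounded below independently of $h$. The nodes $s_j$ lie in $[h^2,1]$ and are at least $h^2$ apart. The entries of the inverse of a Vandermonde matrix are the coefficients of the Lagrange polynomials of its nodes. It follows that $\norm{\Gamma^{-1}}+\Theta\leq Ch^{-2m}$. Also $\norm\Gamma\leq C$. For small $h$, Lemma~\ref{Lem:Round} applies and gives
\[
\max_I|x|\leq Ch^{-2m}|x(t_a)|,\qquad|x(t_b)|\leq Ch^{6n-4m}|x(t_a)|\leq h^{2m+5}|x(t_a)|.
\]
In~\eqref{Eq:Round}, the gain of $x_n$ is $\pm c/s$. The other gains are at most $C\kappa\norm{\Gamma^{-1}}/G\leq Ch^{6n-2m-2}$, which tends to zero with $h$.

Fix a small $\bar h$, put $u=0$ for $s>\bar h$, and use consecutive rounds with $h=\bar h,\bar h^2,\bar h^4,\ldots$. The product of the values of $h$ that precede a given one is $h/\bar h$. Thus, along any solution, $x=O(h^5)$ and $u=O(h^3)$ during the round with parameter $h$.

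(2) If $x(t)\to0$, repeated integration from $T$ gives $x_i=o(s^{n-i})$. The fundamental matrix $\Phi(t,0)$ therefore has determinant $o(s^{n(n-1)/2})$. By Liouville's formula, this determinant is $\exp\int_0^tK_n$. If $s|K_n|\leq n(n-1)/2$ near $T$, it is bounded below by a positive multiple of $s^{n(n-1)/2}$, a contradiction.

(3) By Heymann's lemma and the controller canonical form~\cite{Wonham1985}, a constant feedback, a restriction to one input direction and a constant change of coordinates turn the system into a chain of integrators. Order $1$ then follows from (1), or from $u=-2x/s$ in dimension one. If $p<1$, then $\operatorname{tr}(A+BK)$ is integrable, so $\det\Phi(t,0)$ does not tend to zero.
\end{proof}

\begin{remark}
For linear feedback, Theorem~\ref{Th:Linear} shows which part of the criterion in~\cite{AbdelAal2026} survives when the plant is fixed. The exponent $1$ remains attainable. However, non-integrability of the bound on the gain is no longer sufficient, since a bound $c/(T-t)$ with $c<n(n-1)/2$ is too small.
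\end{remark}

\subsection{The perturbed chain of integrators}

Call a controller for~\eqref{Eq:Chain} \emph{robust} if $x(t)\to0$ as $t\to T$ for every initial condition and every $\delta\in L^\infty(0,T)$.

\begin{theorem}\label{Th:Perturbed}
Let $n\geq2$. A robust controller of order $p$ exists if and only if $p>n-1$. A robust controller of order $p$ for which $u$ is bounded along every such solution exists if and only if $p\geq n$.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} Let $p>n-1$ and choose $\theta\in(0,1)$ with $\theta>n-p$. On the stage $\cS_k$, of length $h=h_k$, use one round with $G=h^{-\theta}$ and the constant rate $\kappa=(3m+1)h^{-1}\ln G$. Apply it to the scaled variables $\xi_i=\zeta_i/h^{m-i+1}$, for which $\dot\xi=h^{-1}F(s/h)v$. As $h\to0$ we have $\kappa h\to\infty$, so the $j$-th column of $\Gamma$ is
\[
\frac2{\kappa h}\Big[F\Big(2-\frac{3j}{3m+1}\Big)+o(1)\Big].
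\]
The values of $F$ at these $m$ distinct points are linearly independent. Thus $\norm\Gamma\leq C$ and $\norm{\Gamma^{-1}}+\Theta\leq C\ln G$, and Lemma~\ref{Lem:Round} applies on all stages if $h_0$ is small. Put $u=0$ before $\cS_0$. The gain is at most
\[
C\kappa\big(1+h^{-m}G^{-1}\ln G\big)\leq Ch^{\theta-n}\ln^2G=O(h^{-p}).
\]
Let $R_k=|\xi|+|v|$ at the beginning of $\cS_k$. Passing to the next scale multiplies $|\xi|$ by at most $2^m$, and $D\leq h\norm\delta_\infty$. Hence
\[
R_{k+1}\leq Ch^\theta(\ln G)^2R_k+Ch^{1-\theta}(\ln G)\norm\delta_\infty\leq\tfrac14R_k+h_k^{(1-\theta)/2}\norm\delta_\infty
\]
for large $k$. It follows that $R_k=O(h_k^{(1-\theta)/2})$. The first bound in~\eqref{Eq:RoundBounds} now gives $\max_{\cS_k}|v|\to0$, and therefore $x(t)\to0$.

For $p=n$, the known time-scaling design suffices~\cite{Song2017,Chitour2020,Gomez2020}. Indeed, in the time $\tau=-\ln s$, the variables $\chi_i=s^{i-1-n}x_i$ satisfy $d\chi_i/d\tau=(n+1-i)\chi_i+\chi_{i+1}$, where $\chi_{n+1}=u+\delta$. Any constant stabilizing linear feedback for this system keeps $\chi$ and $u$ bounded, and has order $n$.

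\emph{Necessity.} Consider a robust controller with $|K_1(t)|\leq cs^{-p}$, where $p>0$. For small $s_1$, let $a=s_1^p/c$ and $x(0)=ae_1$. Take $\delta=-aK_1$ on $[0,T-s_1]$ and $\delta=0$ afterwards. Then $|\delta|\leq1$, and the state stays at $ae_1$ until $T-s_1$. Since $x_1(t)\to0$, Taylor's formula on $(T-s_1,T)$ gives
\begin{equation}\label{Eq:Taylor}
\sup_{t>T-s_1}|x_n(t)|\geq\frac{(n-1)!}{c}s_1^{p-n+1},\qquad\sup_{t>T-s_1}|u(t)|\geq\frac{n!}{c}s_1^{p-n}.
\end{equation}
If $u$ is bounded along every solution, the uniform boundedness principle bounds it uniformly over $|x(0)|\leq1$ and $\norm\delta_\infty\leq1$. Letting $s_1\to0$ in the second inequality yields $p\geq n$.

It remains to exclude $p=n-1$ without any assumption on $u$. Write
\[
x_n(t)=e_n^T\Phi(t,0)x(0)+\int_0^TH_t(r)\delta(r)\,dr,\qquad H_t(r)=1_{\{r<t\}}e_n^T\Phi(t,r)e_n.
\]
By robustness, along every sequence $t\to T$, $H_t$ tends to zero both pointwise and weakly in $L^1(0,T)$. A weakly convergent sequence in $L^1$ is uniformly integrable, by the Dunford--Pettis theorem. Vitali's theorem then gives $\norm{H_t}_{L^1}\to0$. Thus $x_n(t)\to0$ uniformly over $|x(0)|\leq1$ and $\norm\delta_\infty\leq1$. This contradicts the first inequality in~\eqref{Eq:Taylor}.
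\end{proof}

\subsection{The heat equation with interior control}

With interior control there are infinitely many directly actuated states. We use them to store and amplify all low modes at once.

\begin{theorem}\label{Th:Interior}
The heat equation~\eqref{Eq:Interior} has a tame prescribed-time controller of order $2$. Each $K(t)$ has finite rank, and~\eqref{Eq:Decay} holds. Conversely, with $\rho=\sup_{x\in\Omega}\operatorname{dist}(x,\omega)$, every prescribed-time controller satisfies
\[
\limsup_{t\to T}\,(T-t)^2\norm{K(t)}\geq\rho^2/4.
\]
In particular, if $\omega$ is not dense in $\Omega$, a prescribed-time controller of order $p$ exists if and only if $p\geq2$.
\end{theorem}
\begin{proof}
Consider a stage of length $h$, with local time $t\in[0,h]$. For a constant $M\geq3$ to be chosen, put
\[
\ell=h/M,\qquad\lambda=\ell^{-2},\qquad P=P_\lambda,\qquad N=\operatorname{rank}P,\qquad G=e^{C_0\sqrt\lambda}.
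\]
The constants $C_1,C_2$ below depend only on $\Omega$ and $\omega$.

\emph{Step 1: a storage space.} Fix a cube in $\omega$. By Weyl's bound, it can be divided into $q^d\geq2N$ equal cubes with $q\leq C\sqrt\lambda$. Place in each of them a rescaled copy of a fixed smooth bump function. The supports are disjoint, so every $v$ in the span of these functions satisfies $\norm{\Delta v}\leq C_1\lambda\norm v$. This span meets $\ker P$ in a space of dimension at least $N$. Choose an $N$-dimensional subspace $\cV$ of the intersection and an isometry $U$ of $\Ran P$ onto $\cV$. Let $\Pi$ be the orthogonal projection on $\cV$. We obtain the orthogonal decomposition
\[
w=z+v+r,\qquad z=Pw,\qquad v=\Pi w.
\]
By~\eqref{Eq:Spectral}, $Q=P1_\omega P$ is invertible on $\Ran P$, with $\norm{Q^{-1}}\leq G$. For new inputs $u_z\in\Ran P$ and $u_v\in\cV$, set
\begin{equation}\label{Eq:InteriorLaw}
u=u_v-(\Delta\Pi)^*w+(\mathrm{Id}-\Pi)1_\omega Q^{-1}u_z.
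\end{equation}
The operator $(\Delta\Pi)^*$ extends $\Pi\Delta$, has range in $\cV$, and has norm at most $C_1\lambda$. Hence $u=1_\omega u$. Since $P\Pi=0$,
\begin{equation}\label{Eq:Reduced}
\dot z=\Delta z+u_z,\qquad\dot v=u_v.
\end{equation}
For almost every $t$, $r$ lies in the domain of $\Delta$ and is orthogonal to $\Ran P$ and $\cV$. Thus $\ip{\dot r}r=\ip{\Delta r+\Delta v+1_\omega Q^{-1}u_z}r$, and
\begin{equation}\label{Eq:Rest}
\tfrac{d}{dt}\norm r\leq-\lambda\norm r+C_1\lambda\norm v+G\norm{u_z}.
\end{equation}

\emph{Step 2: the controller.} Use the following four phases:
\[
\begin{array}{llll}
\text{load,}&0\leq t<\ell:&u_v=U\Delta z-M\lambda(v-Uz),&u_z=0;\\[2pt]
\text{amplify,}&\ell\leq t<2\ell:&u_v=U\Delta U^*v+C_0\lambda v,&u_z=0;\\[2pt]
\text{steer,}&2\ell\leq t<3\ell:&u_v=U\Delta U^*v,&u_z=-U^*v/(G\ell);\\[2pt]
\text{erase,}&3\ell\leq t\leq h:&u_v=-2\lambda v,&u_z=0.
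\end{array}
\]
In every phase $G\norm{u_z}\leq\lambda\norm v$. Hence~\eqref{Eq:InteriorLaw} is a finite-rank feedback of norm at most $CM\lambda=CM^3h^{-2}$. This gives order $2$. By Gr\"onwall's inequality, it also gives condition (ii) of Lemma~\ref{Lem:Stages}.

\emph{Step 3: contraction.} Let $\norm{w(0)}=1$, and recall that $\lambda\ell=\sqrt\lambda$. In the first phase, $v-Uz$ decays at the rate $M\lambda$, so $\norm{v(\ell)-Uz(\ell)}\leq2e^{-M\sqrt\lambda}$. In the second phase, $U^*v$ is multiplied by $Ge^{\ell\Delta}$ and $z$ by $e^{\ell\Delta}$. Therefore
\[
U^*v(2\ell)=G\,(z(2\ell)+\epsilon),\qquad\norm\epsilon\leq2e^{-M\sqrt\lambda}.
\]
In the third phase, the solution of~\eqref{Eq:Reduced} is
\[
z(2\ell+t')=e^{t'\Delta}\Big[z(2\ell)-\frac{t'}\ell\big(z(2\ell)+\epsilon\big)\Big],\qquad0\leq t'\leq\ell.
\]
Thus $\norm z\leq3$ on the stage, and $\norm{z(h)}\leq2e^{-M\sqrt\lambda}$.

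In the first three phases $\norm v\leq3G$. Hence $\norm{v(t)}\leq3Ge^{6\sqrt\lambda}e^{-2\lambda t}$ on all of $[0,h]$, and~\eqref{Eq:Rest} gives
\[
\norm{r(t)}\leq\big(1+3(C_1+1)Ge^{6\sqrt\lambda}\big)e^{-\lambda t}.
\]
Since $\lambda h=M\sqrt\lambda$ and $\sqrt\lambda=M/h\geq1$, we conclude that
\[
\max_{[0,h]}\norm w\leq e^{C_2M/h},\qquad\norm{w(h)}\leq e^{(C_2-M)M/h}.
\]
With $M=2C_2+3$, condition (i) of Lemma~\ref{Lem:Stages} holds with $a=C_2M$. This proves the first assertion.

\emph{Step 4: the lower bound.} Suppose that $\norm{K(t)}\leq cs^{-2}$ near $T$, with $c<\rho^2/4$. Choose $\rho'\in(2\sqrt c,\rho)$ and a unit vector $\psi$ supported at distance at least $\rho'$ from $\omega$. For small $s_1$, let $w$ be the solution with $w(T-s_1)=\psi$. Gr\"onwall's inequality gives $\norm{w(T-s)}\leq e^{c/s}$. The time derivative of $\ip{w(t)}{e^{(T-t)\Delta}\psi}$ is $\ip u{1_\omega e^{s\Delta}\psi}$. If $w(t)\to0$, integration and~\eqref{Eq:Gaffney} yield
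\[
\ip\psi{e^{s_1\Delta}\psi}\leq\int_0^{s_1}cs^{-2}e^{(c-\rho'^2/4)/s}\,ds.
\]
As $s_1\to0$, the left side tends to $1$ and the right side to $0$, a contradiction.
\end{proof}

\subsection{The heat equation with boundary control}

With a scalar input, the low modes are cancelled by a sequence of pulses, using Lemma~\ref{Lem:Round}. The role of $v$ is played by a combination of very high modes. These modes are strongly actuated, so a small kernel is enough to make them grow quickly.

\begin{theorem}\label{Th:Boundary}
For the heat equation~\eqref{Eq:Boundary}, the following statements hold.
\begin{enumerate}
\item There is a tame prescribed-time controller of order $3/4$, which satisfies~\eqref{Eq:Decay}.
\item Every prescribed-time controller satisfies $\limsup_{t\to T}(T-t)^{1/2}\norm{K(t)}>0$.
\item Every tame prescribed-time controller satisfies $\limsup_{t\to T}(T-t)^{3/4}\norm{K(t)}>0$.
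\end{enumerate}
In particular, a tame prescribed-time controller of order $p$ exists if and only if $p\geq3/4$.
\end{theorem}
\begin{proof}[Proof of statement 1]
Consider a stage of length $h\leq1$, with local time $t\in[0,h]$. For a large constant $M\geq4$, let
\[
m=\lceil M/h\rceil,\qquad J=\lceil m^{3/2}\rceil\geq2m,\qquad\cJ=\{J+1,\ldots,2J\},\qquad S=\sum_{j\in\cJ}b_j^2.
\]
Then $M\leq m\leq2M/h$ and $J^3\leq S\leq CJ^3$. In this proof, $C$ is independent of $M$ and $h$, and powers of $m$ are absorbed in $e^{Cm}$.

\emph{Step 1: reduction to the auxiliary system.} Set
\begin{equation}\label{Eq:BoundaryLaw}
v=\frac1S\sum_{j\in\cJ}b_jw_j,\qquad u=\hat u+\frac1S\sum_{j\in\cJ}\lambda_jb_jw_j.
\end{equation}
By~\eqref{Eq:Modes}, $\dot v=\hat u$. For $i\leq m$, define
\[
z_i=w_i-\gamma_i\sum_{j\in\cJ}\frac{b_jw_j}{\lambda_j-\lambda_i},\qquad\gamma_i=b_i\Big(\sum_{j\in\cJ}\frac{b_j^2}{\lambda_j-\lambda_i}\Big)^{-1}.
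\]
The input cancels in $\dot z_i$. Writing $\lambda_j=\lambda_i+(\lambda_j-\lambda_i)$, we get
\begin{equation}\label{Eq:z}
\dot z_i=-\lambda_iz_i+q_iv,\qquad q_i=\gamma_iS.
\end{equation}
Since $\frac34\lambda_J\leq\lambda_j-\lambda_i\leq4\lambda_J$, we have $1\leq|q_i|\leq Cm^4$. The variables $\zeta_i=e^{\lambda_it}z_i$ and $v$ satisfy~\eqref{Eq:Aux} with $f_i=q_ie^{\lambda_it}$ and $\delta\equiv0$.

\emph{Step 2: the controller.} Use one round on $[0,t_b]$, with intervals of length $\ell=1/(3\pi^2m^2)$ and
\[
G=e^{Mm},\qquad\kappa=\ell^{-1}\ln G=3\pi^2Mm^3\leq3\pi^2m^4.
\]
Here $t_b=(3m+1)\ell\leq1/m\leq h$. On $[t_b,h]$, use $\hat u=-2m^2v$.

The pulses are translates of each other by $3\ell$. Hence $\Gamma_{ij}=q_i\mu_i\nu_i^{j-1}$, where
\[
\nu_i=e^{i^2/m^2}\in[1,e],\qquad\mu_i=\int_{\cP_1}e^{\lambda_it}g_1\,dt\geq\frac1\kappa.
\]
In the Lagrange polynomials of the nodes $\nu_i$, the numerators have coefficients of modulus at most $(1+e)^m$. The denominators satisfy
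\[
\prod_{l\neq i}|\nu_i-\nu_l|\geq\prod_{l\neq i}\frac{|i^2-l^2|}{m^2}=\frac{(m-i)!\,(m+i)!}{2i^2m^{2m-2}}\geq\frac{(m!)^2}{2m^{2m}}\geq\frac{e^{-2m}}2.
\]
Also $|f|\leq e^{Cm}$ on $[0,t_b]$. Thus $\norm\Gamma+\norm{\Gamma^{-1}}+\Theta\leq e^{Cm}$, and $G\geq8\Theta$ if $M$ is large.

As functionals of $w$, $v$ has norm $S^{-1/2}\leq m^{-9/4}$, the last term in~\eqref{Eq:BoundaryLaw} has norm at most $\lambda_{2J}S^{-1/2}$, and $y_j$ has norm at most $e^{Cm}$. For large $M$, therefore,
\[
\norm{K(t)}\leq(\kappa+\lambda_{2J})\,m^{-9/4}+e^{(C-M)m}\leq CMm^{3/4}.
\]
Since $m\leq2M/h$, the controller has order $3/4$.

\emph{Step 3: contraction.} Let $\norm{w(0)}=1$. By Lemma~\ref{Lem:Round}, $v$, $y$, $z$ and $\hat u$ are bounded by $e^{Cm}$ during the round, and $|z(t_b)|+|v(t_b)|\leq e^{(C-M)m}$. Afterwards $|v|$ decreases, so~\eqref{Eq:z} gives $|z|\leq e^{(C-M)m}$ on $[t_b,h]$. Since $m^2t_b\leq m$, we also have
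\[
|v(t)|+|\hat u(t)|\leq e^{Cm-2m^2t},\qquad0\leq t\leq h.
\]
Let $r=(w_j-b_jv)_{j\in\cJ}$, with the Euclidean norm. This vector is orthogonal to $(b_j)_{j\in\cJ}$, so $\ip{\dot r}r=-\sum_{j\in\cJ}\lambda_j(r_j+b_jv)r_j$. Hence
\[
\tfrac d{dt}\norm r\leq-\lambda_J\norm r+\lambda_{2J}\sqrt S\,|v|.
\]
As $\lambda_J\geq4m^2$, both $\norm{r(t)}$ and $|u(t)|$ are at most $e^{Cm-2m^2t}$. Variation of constants and~\eqref{Eq:Smoothing} now give
\[
\Big(\sum_{j>m}w_j(t)^2\Big)^{1/2}\leq e^{Cm-m^2t}.
\]
For $i\leq m$, the difference $w_i-z_i$ is a combination of the modes in $\cJ$ with polynomially bounded coefficients. Since $m^2h\geq Mm$, there is a constant $C_3$, independent of $M$ and $h$, such that
\[
\max_{[0,h]}\norm w\leq e^{C_3m},\qquad\norm{w(h)}\leq e^{(C_3-M)m}.
\]
For $M\geq3C_3+1$, this is condition (i) of Lemma~\ref{Lem:Stages} with $a=2C_3M$.

Finally, consider a solution starting with norm one at any time of the stage. By~\eqref{Eq:Restart}, $|v|\leq G^2e^{Cm}$. The estimates above, without the decaying factors, bound $y$, $\hat u$, $r$, $u$ and $w$ in turn by $G^2e^{Cm}=e^{(2M+C)m}$. This is condition (ii).
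\end{proof}

\begin{proof}[Proof of statements 2 and 3]
\emph{Step 1: distant states need large inputs.} Let $\psi$ be a unit vector supported in $[0,1/2]$. In the formula for the heat kernel given by the method of images, all sources are then at distance at least $1/2$ from $x=1$. Therefore
\[
\Big|\sum_jb_je^{-\lambda_js}\psi_j\Big|=\big|\partial_x(e^{s\Delta}\psi)(1)\big|\leq Ce^{-1/(32s)},\qquad0<s\leq1,
\]
uniformly in $\psi$. For small $s_1$, let $w$ be the solution with $w(T-s_1)=\psi$. Differentiating $\ip{w(t)}{e^{(T-t)\Delta}\psi}$ and using $w(t)\to0$, we obtain
\begin{equation}\label{Eq:Duality}
\ip\psi{e^{s_1\Delta}\psi}\leq C\int_0^{s_1}|u(T-s)|\,e^{-1/(32s)}\,ds.
\end{equation}

\emph{Step 2: an energy inequality.} Let $\norm w_*^2=\sum_jw_j^2/\lambda_j$. Splitting the sum at $j=\lceil\norm w/\norm w_*\rceil$ and applying the Cauchy--Schwarz inequality to both parts gives $|\sum_jb_jw_j/\lambda_j|\leq C\norm w^{1/2}\norm w_*^{1/2}$. Suppose that $\norm{K(t)}\leq k$ at a given time, where $k>0$. By~\eqref{Eq:Modes} and Young's inequality,
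\begin{equation}\label{Eq:Energy}
\frac d{dt}\norm w_*^2+\frac{u^2}{k^2}\leq-\norm w^2+2u\sum_j\frac{b_jw_j}{\lambda_j}\leq C_4k^4\norm w_*^2,
\end{equation}
with an absolute constant $C_4$. The middle expression is nonpositive whenever $u=0$.

\emph{Step 3: statement 2.} If the upper limit is zero, then for any $\varepsilon>0$ we have $\norm{K(t)}\leq k(t):=\varepsilon s^{-1/2}$ near $T$. Apply Gr\"onwall's inequality to $\norm w_*^2+\int u^2/k^2$. By~\eqref{Eq:Energy},
\[
\int_{T-s_1}^{T-s}\frac{u^2}{k^2}\,dt\leq e^{C_4\varepsilon^4/s}.
\]
By the Cauchy--Schwarz inequality, an interval $[\sigma,2\sigma]$ with $\sigma=2^{-i}s_1$, $i\geq1$, contributes at most $\varepsilon\exp((C_4\varepsilon^4/2-1/64)/\sigma)$ to the integral in~\eqref{Eq:Duality}. For small $\varepsilon$, the sum over $i$ tends to zero as $s_1\to0$. For a fixed $\psi$, the left side of~\eqref{Eq:Duality} tends to $1$, a contradiction.

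\emph{Step 4: statement 3.} The idea is that a scalar feedback amplifies only one direction at a time, whereas about $1/s_1$ directions need a large input. Let $C_*$ be the tameness constant and let $\eta=1/(32(C_*+1))$. Choose $\varepsilon\in(0,1)$ with $200\,C_4\varepsilon^4\eta^{-3}\leq1/32$. Suppose that $\norm{K(t)}\leq\varepsilon s^{-3/4}$ near $T$.

For small $s_1$, let $N=\lfloor1/(100s_1)\rfloor\geq1/(200s_1)$. Let $\mathcal E$ be the span of the functions $1_{(0,1/2)}(x)\sin(2\pi jx)$, $j=1,\ldots,N$, with the $L^2$ inner product. Every unit vector $\psi\in\mathcal E$ lies in $H_0^1(0,1)$ and has $\norm{\psi'}\leq2\pi N$. By Jensen's inequality,
\begin{equation}\label{Eq:Jensen}
\ip\psi{e^{s_1\Delta}\psi}\geq e^{-s_1\norm{\psi'}^2}\geq e^{-1/(250s_1)}.
\end{equation}

For $\eta s_1\leq s\leq s_1$, the gain is at most $k=\varepsilon(\eta s_1)^{-3/4}$. For these times, define a positive definite quadratic form on $\mathcal E$ by
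\[
Q_t(\psi)=\norm\psi^2+\norm{w(t)}_*^2+\frac1{k^2}\int_{T-s_1}^tu^2,
\]
where $w$ and $u$ correspond to $w(T-s_1)=\psi$. Identify $Q_t$ with a symmetric matrix. Initially $Q_t\leq2\,\mathrm{Id}$. By~\eqref{Eq:Energy}, $\dot Q_t\leq C_4k^4Q_t$, and $\dot Q_t\leq0$ on the kernel of the linear functional $\psi\mapsto u(t)$. Thus $Q_t^{-1/2}\dot Q_tQ_t^{-1/2}$ has at most one positive eigenvalue, and that eigenvalue is at most $C_4k^4$. Taking the trace gives
\[
\frac d{dt}\ln\det Q_t\leq C_4k^4.
\]
At $t=T-\eta s_1$, the least eigenvalue of $Q_t$ is therefore at most
\[
(\det Q_t)^{1/N}\leq2e^{C_4k^4s_1/N}\leq2e^{1/(32s_1)}.
\]
Let $\psi$ be a corresponding unit eigenvector. By the Cauchy--Schwarz inequality, the part $s\geq\eta s_1$ of the integral in~\eqref{Eq:Duality} is at most $\sqrt{2s_1}\,k\,e^{-1/(64s_1)}$. For $s\leq\eta s_1$, tameness gives $|u|\leq\varepsilon s^{-3/4}e^{C_*/s_1}$, while $e^{-1/(32s)}\leq e^{-(C_*+1)/s_1}$. This part is at most $Ce^{-1/s_1}$. Combining these bounds with~\eqref{Eq:Jensen}, we get
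\[
e^{-1/(250s_1)}\leq Cs_1^{-1/4}e^{-1/(64s_1)}+Ce^{-1/s_1},
\]
which is false for small $s_1$.
\end{proof}

\begin{remark}\label{Rem:Tame}
Tameness asks for the best possible order of the transient. For any prescribed-time controller of finite order for~\eqref{Eq:Boundary}, inequality~\eqref{Eq:Duality} shows that some unit state at time $T-s_1$ is amplified by at least $e^{1/(64s_1)}$ when $s_1$ is small.
\end{remark}

\begin{remark}
By~\eqref{Eq:Decay}, the control signals in Theorems~\ref{Th:Interior} and~\ref{Th:Boundary} tend to zero at $T$. Both theorems also hold with a reaction term $cw$, for any real constant $c$. Indeed, multiplying $w$ and $u$ by $e^{-ct}$ removes this term and leaves $K(t)$ unchanged.
\end{remark}

\section{Example: a controller with a simple pole for the double integrator}
\label{Sec:Example}

\begin{example}
Let $n=2$, $\delta\equiv0$ and $c=72$. In the proof of Theorem~\ref{Th:Linear} we have $\zeta=x_1$, $\varrho=h^{1/4}$, $G=h^{-18}$ and
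\[
\Gamma=h^{7/4}\Big(\frac{1-\varrho^{c+1}}{c+1}+\frac{1-\varrho^{c-1}}{c-1}\Big).
\]
For $\bar h$ small enough and $h=\bar h,\bar h^2,\bar h^4,\ldots$, the controller is
\[
u=\frac c{T-t}\cdot\begin{cases}
-x_2&\text{if }h^{5/4}<T-t\leq h,\\
-x_2-h^{18}\Gamma^{-1}x_1&\text{if }h^{3/2}<T-t\leq h^{5/4},\\
+x_2&\text{if }h^{7/4}<T-t\leq h^{3/2},\\
-x_2&\text{if }h^2<T-t\leq h^{7/4}.
\end{cases}
\]
Every solution reaches the origin at $T$, although the position gain tends to zero. In the linear time-scaling design of~\cite{Gomez2020}, the position gain grows like $(T-t)^{-2}$.
\end{example}

\begin{remark}
A smaller gain does not imply a smaller sensitivity. The factor $G$ is still present in the loop, accumulated over time, and the limitations under measurement noise proved in~\cite{Aldana2023} are not removed. Moreover, $G=\exp\int\kappa$ must be matched accurately, so our designs require an exactly known input coefficient. For these reasons, we regard the controllers mainly as establishing the least possible singularity.
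\end{remark}

\section{Conclusion}
\label{Sec:Conclusion}

We determined how singular the gain of a linear memoryless prescribed-time controller has to be. The least order is $1$ for every controllable finite-dimensional system. The threshold is $n-1$, and is not attained, for a chain of $n\geq2$ integrators with bounded matched disturbances. For the heat equation, the exponential growth of earlier designs is unnecessary. The least order is $2$ under control in a non-dense open subset, in any dimension, and it is $3/4$ among tame Dirichlet boundary controllers on an interval.

For boundary controllers that are not required to be tame, we have only located the infimum of the possible orders in $[1/2,3/4]$. Its exact value is open, as are the best coefficient of the pole in Theorem~\ref{Th:Linear} and the least order when the input coefficient is uncertain.

\end{document}
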